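\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\Poi}{Poi}

\title{Deterministic Distribution Testing\\ When Samples Arrive in Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The streaming testers that Canonne and Yang (2024) build from domain compression are randomized, and work in whatever order the $n$ samples arrive. We ask what it costs to remove the randomness and keep this property. For domain size $k$, distance $\eps$ below a small constant, and $n\ge k^4$, we show that deterministic uniformity testing in adversarial order needs $\Omega(\min(k^{3/4}\log n/\eps,\,k))$ bits of memory, and closeness testing needs $\Omega(k)$. With randomness, $O(\log n)$ bits suffice once $n\gtrsim k/\eps^2$. The exponent $3/4$ is optimal: an explicit linear sketch with $O(k^{3/4}/\eps)$ counters attains it. Some lower bound on $n$ is necessary, since for $n=o(k\log k)$ the uniformity tester can be derandomized, non-uniformly, at the cost of a $k^{o(1)}$ factor.
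\end{abstract}

\section{Introduction}

A uniformity tester receives $n$ independent samples from an unknown distribution $p$ on $[k]$, and must tell whether $p$ is the uniform distribution $u$ or is $\eps$-far from it. Without further constraints this takes $\Theta(\sqrt k/\eps^2)$ samples~\cite{Pan08}. A tester that reads the samples once, with $m$ bits of memory, may need more.

Canonne and Yang~\cite{CY24} gave two algorithms for this task, with complementary strengths. The first works in batches. It is deterministic, but needs each batch to be a fresh sample. The second uses \emph{domain compression}: it hashes the domain into a few buckets and counts the samples in each. It needs random bits, but the counts do not depend on the order of arrival. It therefore still applies to data that were sorted, grouped, or collected on several machines before being tested.

Can one algorithm have both strengths? For long streams we show that this can take exponentially more memory, and we determine how much. Canonne and Yang ask whether deterministic and randomized uniformity testers can be separated. Our results separate them among testers that tolerate reordering. We make no claim of a separation when the order is guaranteed to be random.

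\paragraph{Setting.} A deterministic algorithm with $m$ bits has at most $2^m$ states at each time. Its transitions and output are arbitrary, and may depend on the time and on $k,n,\eps$. A randomized algorithm is a deterministic one selected by a random seed. The samples are drawn i.i.d.\ from $p$ and then permuted by an adversary. Thus an \emph{any-order uniformity tester} must satisfy the following:
\begin{itemize}
\item if $p=u$, then with probability at least $2/3$ it accepts every ordering of the sample;
\item if $\tv(p,u)=\frac12\|p-u\|_1>\eps$, then with probability at least $2/3$ it rejects every ordering.
\end{itemize}
Probabilities are over the sample and the seed, if there is one. Every ordinary tester whose output depends only on the histogram and the seed is an any-order tester. An \emph{any-order closeness tester} distinguishes $p=q$ from $\tv(p,q)>\eps$ in the same sense. It has $n$ samples from each distribution, each list is ordered arbitrarily, and it reads one item of each list per step.

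\paragraph{Regime of parameters.} As in~\cite{CY24}, we always assume $m\ge\log n$, with logarithms in base $2$. Up to logarithmic factors, domain compression improves on batching when $n\ge k$, so long streams are where it matters most. Our lower bounds assume $n\ge k^4$. For $\eps\le k^{-7/4}$ this covers every $n\ge\sqrt k/\eps^2$, and for larger $\eps$ it is a real restriction. The symbol $\lesssim$ hides absolute constants.

\paragraph{Prior work.} Diakonikolas, Gouleakis, Kane, and Rao~\cite{DGKR19} proved $mn=\Omega(k/\eps^2)$ for uniformity testing in random order, with a sharper bound in part of the range. Li and Lyu~\cite{LL25} treat several passes, and Berg, Ordentlich, and Shayevitz~\cite{BOS22} treat unboundedly many samples. These lower bounds also apply to randomized algorithms, so they cannot exceed $O(\log n)$ bits once $n\gtrsim k/\eps^2$.

Indeed, using the domain compression lemma of~\cite{ACT20,ACHST20}, Theorem~2 of~\cite{CY24} gives, for $n\ge C\sqrt k/\eps^2$, a uniformity tester with
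\begin{equation}\label{eq:cy}
m_0=O\Big(\Big(1+\frac{k^2}{n^2\eps^4}\Big)\log n\Big)
\end{equation}
bits, error at most $0.01$, and output determined by the histogram and the seed.\footnote{The amplification in~\cite{CY24} is sequential. To make it independent of the order, run $O(1)$ hash functions in parallel on the whole sample, give each inner test a small enough constant error, and reject if any of them rejects.} Their closeness tester likewise uses $O(\log n)$ bits when $n\ge Ck/\eps^2$.

Deterministic streaming lower bounds are known for frequency moments~\cite{AMS99,CK16} and approximate counting~\cite{Wan24}. They require correctness on every input, whereas a tester may fail on atypical histograms. The difference matters: approximating the second moment deterministically takes $\Omega(k)$ bits, yet we test uniformity with far fewer. The reductions from streaming algorithms to linear sketches in~\cite{Gan08,LNW14,HLY19,KP20} use deletions or modular updates, and we have neither. We know of no earlier superlogarithmic lower bound for any-order testing with $n\gtrsim k/\eps^2$. Table~\ref{tab} collects the bounds.

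\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Property}&\textbf{Randomized}~\cite{CY24}&\textbf{Deterministic (this work)}&\textbf{Conditions}\\\hline
Uniformity&$m_0$&$\Omega(\min(k^{3/4}\log n/\eps,\,k))$&$n\ge k^4$, $\eps\le\eps_0$\\
&&$O(\min(k^{3/4}/\eps,\,k)\log n)$&none\\
&&at most $k^{o(1)}m_0$ (non-uniform)&$n=o(k\log k)$\\\hline
Closeness&$O(\log n)$ if $n\ge Ck/\eps^2$&$\Omega(k)$&$n\ge k^4$, $\eps\le\eps_0$\\\hline
\end{tabular}
\caption{Memory of any-order testers, in bits, for $n\ge C\sqrt k/\eps^2$.\label{tab}}
\end{table}

\subsection{Our results}
Below, $c,C,\eps_0,k_0$ are positive absolute constants. Our main result is a lower bound for all deterministic any-order testers, linear or not.

\begin{theorem}\label{thm:lower}
Let $k\ge k_0$, $\eps\le\eps_0$, and $n\ge k^4$. Every deterministic any-order uniformity tester uses
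\[
m\ge c\cdot\min\Big(\frac{k^{3/4}\log n}{\eps},\,k\Big)
\]
bits of memory.
\end{theorem}

One might expect the true answer to be $\Omega(k)$, as it is for frequency moments. The next theorem shows that it is not.

\begin{theorem}\label{thm:upper}
For all $k\ge2$, $\eps\in(0,1]$, and $n\ge C\sqrt k/\eps^2$, there is an explicit deterministic any-order uniformity tester with
\[
m=O\Big(\min\Big(\frac{k^{3/4}}{\eps},\,k\Big)\log n\Big).
\]
For $n\ge k$ it only stores the numbers of samples in $O(\min(k^{3/4}/\eps,k))$ fixed subsets of $[k]$.
\end{theorem}

Where both theorems apply, they agree up to a constant factor if $\eps\ge k^{-1/4}\log n$, and up to $O(\log n)$ otherwise. For closeness there is no comparable saving: storing both histograms is optimal up to a factor $O(\log n)$.

\begin{theorem}\label{thm:close}
Let $k\ge k_0$, $\eps\le\eps_0$, and $n\ge k^4$. Every deterministic any-order closeness tester uses $m\ge ck$ bits of memory.
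\end{theorem}

Finally, Theorem~\ref{thm:lower} fails for short streams.

\begin{theorem}\label{thm:short}
Let $k\to\infty$, with $C\sqrt k/\eps^2\le n=o(k\log k)$. There is a (non-uniform) deterministic any-order uniformity tester with
\[
m\le k^{o(1)}\Big(1+\frac{k^2}{n^2\eps^4}\Big).
\]
\end{theorem}

More data can thus make the problem harder. For a small constant $\eps$, a deterministic any-order tester needs only $k^{o(1)}$ bits with $k$ samples, but $\Theta(k^{3/4}\log k)$ bits with $k^4$ samples. It cannot ignore the surplus, because the adversary decides which samples come first.

\subsection{Outline of techniques}
Suppose we store $r\ll k$ fixed linear functions of the histogram. By Carath\'eodory's theorem, some distribution supported on $r+1$ points gives them the same expectations as $u$ does. A deterministic linear sketch must therefore get its signal from the \emph{fluctuations} of its counters.

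\begin{itemize}
\item For the upper bound, we arrange the domain in $\Delta\times\Delta$ grids and store row and column sums. A row and a column share one cell $i$, so the covariance of their counts is about $np_i$. A statistic of degree four picks up the sum of the squared covariances, and hence $\|p\|_2^2$. Its signal is $k\eps^2/\Delta^2$ and its noise is $\sqrt k$, which allows $\Delta\approx\eps k^{1/4}$.
\item For the lower bound, we find a large convex set of changes to the histogram that reordering hides from the algorithm. This set is thin in only $r=O(m/\log n)$ directions, and in all other directions the adversary can cancel the sampling noise. We then choose a random perturbation of $u$ inside the set whose effect on the remaining $r$-dimensional noise is undetectable unless $r\gtrsim k^{3/4}/\eps$.
\item In a short stream, a given set of elements is unlikely to appear with all its counts positive and small. The adversary therefore cannot control the beginning of the stream, and we can use it to select hash functions.
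\end{itemize}
Three ingredients are borrowed. Fixing the states between blocks to obtain a sum of dense sets is the starting point of~\cite{HLY19}. Perturbing along the least informative eigendirections comes from the private-coin lower bounds of~\cite{ACT20}. Using the input as a source of coins follows~\cite{GW02,Sha11}.

\section{Testing via Rows and Columns}

Let $c_0>0$ be a small constant, and set $\Delta=\lfloor c_0\eps k^{1/4}\rfloor$, $\lambda=n/k$, and $\mu=\Delta\lambda$. If $\Delta=0$, store the histogram. If $\Delta\ge1$ but $n<k/\Delta$, store the sample. Both fit in the memory allowed by Theorem~\ref{thm:upper}, and we finish with a sample-optimal tester based on the histogram~\cite{ADK15}. So assume $\Delta\ge1$ and $\mu\ge1$. Then $k\ge c_0^{-4}$ and $n\ge k^{3/4}$ are large.

Cover $[k]$ by three possibly overlapping sets, each of size a multiple of $\Delta^2$ between $k/3$ and $k/2$. Split each such set $J$ into $\Delta\times\Delta$ grids, and call the $2\Delta$ rows and columns of a grid its \emph{lines}. We store the number $N_L$ of samples in each line $L$. This takes at most $3k/\Delta$ counters, and determines the number $N_J$ of samples in $J$. For a grid $g$ and a set $J$, define
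\begin{equation}\label{eq:Z}
U_g=\frac1\mu\sum_{L\text{ line of }g}\big((N_L-\mu)^2-N_L\big),\qquad
Z_J=\sum_{g\text{ grid of }J}U_g^2,\qquad
\tau_J=\frac{4(\Delta+1)|J|}{\Delta^2}.
\end{equation}
The tester is Algorithm~\ref{alg}, with $A=c_0^{-2}$.

\begin{algorithm}[htb]
\caption{Uniformity testing from row and column sums\label{alg}}
\begin{algorithmic}[1]
\For{each sample $x$} increment $N_L$ for every line $L\ni x$ \EndFor
\For{each of the three sets $J$}
\If{$|N_J-\lambda|J||>10\sqrt n$ or $Z_J>\tau_J+A\sqrt k$} \Return \textsf{reject} \EndIf
\EndFor
\State \Return \textsf{accept}
\end{algorithmic}
\end{algorithm}

Fix $J$. We first analyze $Z_J$ when the counts $N_i$ are independent Poisson variables with means $\lambda_i=np_i$. For a line $L$, write
\[
\mu_L=np(L),\quad \delta_L=\mu_L-\mu,\quad \xi_L=N_L-\mu_L,\quad \zeta_L=\xi_L^2-N_L,
\]
and define $\xi_i,\zeta_i$ for single elements in the same way. Then
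\[
U_g=b_g+\sum_LY_L,\qquad\text{where}\quad b_g=\sum_L\frac{\delta_L^2}{\mu},\quad Y_L=\frac{2\delta_L\xi_L+\zeta_L}{\mu},\quad \E Y_L=0 .
\]
Put $R=\sum_gb_g^2$ and $\nu=np(J)-\lambda|J|$.

\paragraph{The mean.} The variables $\xi_i$, $\zeta_i$, and $\xi_i\xi_j$ ($i<j$) are pairwise orthogonal, and $\E\zeta_i^2=2\lambda_i^2$. Since $\zeta_L=\sum_{i\in L}\zeta_i+2\sum_{i<j\in L}\xi_i\xi_j$, we get $\E\xi_L\zeta_{L'}=0$ and $\E\zeta_L\zeta_{L'}=2(np(L\cap L'))^2$. Hence
\[
\E U_g^2\ge b_g^2+\frac2{\mu^2}\Big(\sum_L\mu_L^2+2\sum_{i\in g}\lambda_i^2\Big).
\]
For $p=u$ this is an equality, and gives $\E Z_J=\tau_J$. In general, expand the squares around $\mu$ and $\lambda$ and sum over the grids. The linear terms add up to $8\nu/\mu+8\lambda\nu/\mu^2$, so
\begin{equation}\label{eq:gap}
\E Z_J-\tau_J\ge R+\frac{4k^2}{\Delta^2}\sum_{i\in J}\Big(p_i-\frac1k\Big)^2-\frac{16|\nu|}{\mu}.
\end{equation}

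\paragraph{The variance.} Let $a_L=\delta_L^2/\mu$. As $\mu\ge1$, we have $\mu_L+1\le\mu(2+\sqrt{a_L})$. The Poisson moment bound $\E\xi_L^8\lesssim(\mu_L+1)^4$ then gives $(\E Y_L^4)^{1/2}\lesssim1+a_L^{3/2}$. Independent centered variables satisfy $\E(\sum Y_L)^4\le3(\sum(\E Y_L^4)^{1/2})^2$. Applying this to the rows and to the columns separately yields $(\E(U_g-b_g)^4)^{1/2}\lesssim\Delta+b_g^{3/2}$. Therefore
\[
\Var(U_g^2)\le\E(U_g^2-b_g^2)^2\lesssim b_g^2(\Delta+b_g^{3/2})+\Delta^2+b_g^3 .
\]
The grids of $J$ are independent and $\Delta\le k^{1/4}$, so
\begin{equation}\label{eq:var}
\Var Z_J\lesssim k+\Delta R+R^{7/4}+R^{3/2}\lesssim k+(R+\sqrt k)^{7/4}\lesssim k+k^{-1/8}R^2 .
\end{equation}

\paragraph{Exactly $n$ samples.} The true law of $(N_i)_{i\in J}$ has density
\[
\frac{\Pr[\Poi(n(1-p(J)))=n-N_J]}{\Pr[\Poi(n)=n]}
\]
with respect to the Poisson law. If $p(J)\le3/4$, the numerator is at most $2/\sqrt n$ and the denominator is at least $1/(e\sqrt n)$. Failure probabilities then grow by a factor of at most $6$.

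Suppose $p=u$, so that $R=0$. By Chebyshev's inequality, each test on $N_J$ rejects with probability at most $1/400$, and each test on $Z_J$ with probability $O(A^{-2})$.

Suppose $\tv(p,u)>\eps$. Some $J$ has $\sum_{i\in J}(p_i-1/k)^2\ge4\eps^2/(3k)$. If $|\nu|>20\sqrt n$, the test on $N_J$ rejects with probability at least $399/400$. Otherwise $p(J)\le3/4$ and $|\nu|/\mu\le20\sqrt k$, and~\eqref{eq:gap} gives
\[
\E Z_J-\tau_J\ge R+(5A-320)\sqrt k\ge R+2A\sqrt k .
\]
By~\eqref{eq:var}, the tester accepts with probability $O(A^{-2}+k^{-1/8})=O(\sqrt{c_0})$. Taking $c_0$ small enough proves Theorem~\ref{thm:upper}.

\begin{remark}[Two partitions instead of one]
The rows and the columns are two fixed compressions of $J$. Either one alone is useless for large $\Delta$, since moving the mass of each part to one of its elements leaves the law of the counts unchanged. The test relies on the dependence between the two.
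\end{remark}

\section{Lower Bounds via Reordering}

In this section $k$ is large and $n\ge k^4$, so $k\le n^{1/4}$ and $\lambda=n/k\ge n^{3/4}$. We write $o(1)$ for quantities that vanish as $k\to\infty$, uniformly in the other parameters. Unmarked norms are Euclidean, $P_W$ is the orthogonal projection onto $W$, and $\one$ is the all-ones vector. We use three known results.

\begin{fact}[\cite{Bal89}]\label{f:ball}
Every section of $[0,1]^k$ by an affine subspace of codimension $r$ has volume at most $2^{r/2}$.
\end{fact}

\begin{fact}[\cite{Har04,Caf00}]\label{f:cond}
Let $G$ be a standard Gaussian vector in a Euclidean space, and let $x$ be $G$ conditioned on a symmetric convex body. Then $\E\phi(x)\le\E\phi(G)$ for every convex $\phi$. Also, $\E e^{f(x)}\le e^{\E f(x)+\kappa^2/2}$ for every $f$ that is $\kappa$-Lipschitz on the body.
\end{fact}

\begin{fact}[\cite{Buc01}]\label{f:nck}
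For symmetric matrices $A_i$ and independent standard Gaussians $G_i$, we have $\E\tr(\sum_iG_iA_i)^8\le105\,\tr(\sum_iA_i^2)^4$.
\end{fact}

We also use two consequences of Pinsker's inequality:
\begin{equation}\label{eq:pinsker}
\tv(\cN(v,I),\cN(0,I))\le\|v\|,\qquad \tv(\cN(0,\Sigma),\cN(0,\Sigma'))\lesssim\|\Sigma-\Sigma'\|_F/s .
\end{equation}
The second holds when all eigenvalues of $\Sigma$ and $\Sigma'$ are $\Theta(s)$.

Let $\Sigma_p=\diag(p)-pp^\top$. For $X\in\R^k$ with sum $n$, let $[X]$ be the integer vector with sum $n$ whose first $k-1$ entries are $\lfloor X_i+1/2\rfloor$. Note that $[X+z]=[X]+z$ for integer vectors $z\perp\one$. The following standard estimate is proved in Appendix~\ref{app}.

\begin{lemma}\label{l:clt}
If all $p_i\in[\frac1{2k},\frac2k]$ and $X\sim\cN(np,n\Sigma_p)$, then $[X]$ is within total variation distance $o(1)$ of the histogram distribution $\Mult(n,p)$.
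\end{lemma}

\subsection{What the algorithm cannot see}

Fix a deterministic algorithm with $m$ bits. Call two histograms of size $n$ \emph{confusable} if they have orderings that lead to the same final state. The algorithm cannot accept all orderings of one and reject all orderings of the other.

Set $\ell=\lceil n^{1/10}\rceil$, $T=\lfloor\lambda/(2\ell)\rfloor$, and $\Lambda=T\ell\in[\lambda/4,\lambda/2]$. The \emph{block} $x\in\{0,\dots,\ell-1\}^k$ is the sorted list with $x_i$ copies of each $i$. Reading one block from the initial state leads to one of at most $k\ell2^m\le4^m$ pairs (time, state). Let $S_1$ be the set of blocks leading to the most popular pair. Starting from that pair, define $S_2$ in the same way, and continue up to $S_T$. Then $|S_j|\ge4^{-m}\ell^k$, and all blocks in $S_j$ have the same length.

Let $\cS=S_1+\dots+S_T$. All vectors of $\cS$ have entries at most $\lambda/2$, and have orderings that lead to one common time and state. If $x,x'\in\cS$ and $h\ge x$ entrywise, we can continue both orderings with the items of $h-x$. Thus
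\begin{equation}\label{eq:conf}
\min_ih_i\ge\lambda/2\ \text{ and }\ z\in\cS-\cS\quad\Longrightarrow\quad h\text{ and }h+z\text{ are confusable.}
\end{equation}
We study $\cS-\cS$ through the symmetric convex set
\[
B=\frac1\Lambda\sum_{j=1}^T\conv(S_j-S_j)\subseteq\one^\perp .
\]

\begin{lemma}\label{l:body}
The set $B$ has the following properties.
\begin{enumerate}
\item[(i)] Every point of $\Lambda B$ is within distance $k\ell$ of $\cS-\cS$.
\item[(ii)] The set $B^+=B+[-1/\ell,1/\ell]^k$ lies in $[-1,1]^k$ and has volume at least $4^{-m}$.
\item[(iii)] There is a subspace $W\ni\one$ of dimension $r\lesssim m/\log n$ such that $B$ contains every $v\perp W$ with $\|v\|\le n^{-1/10}/\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the Shapley--Folkman lemma, the point is a sum of vectors $y_j\in\conv(S_j-S_j)$, all but at most $k$ of which lie in $S_j-S_j$. Replace each exception, independently, by a random element of $S_j-S_j$ with mean $y_j$. The expected squared error is at most $k\cdot k\ell^2$.

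(ii) Entries of points of $B$ are at most $1-1/\ell$ in absolute value. The set $B^+$ is the Minkowski average of the sets $(\conv(S_j-S_j)+[-1,1]^k)/\ell$. Each contains a translate of $(S_j+[0,1)^k)/\ell$, whose volume is at least $4^{-m}$. Apply the Brunn--Minkowski inequality.

(iii) Let $\Gamma_j$ be the covariance matrix of $x/\ell$ for $x$ uniform in $S_j$, and let $\Gamma=\frac1T\sum_j\Gamma_j$. Put $w=n^{-1/20}$, and let $W$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue below $w^2$. Since $\Gamma\one=0$, we have $\one\in W$.

Some $j$ satisfies $\tr(P_W\Gamma_j)\le rw^2$. Let $Y$ be uniform on $(S_j+[0,1)^k)/\ell$. Then
\[
\E\|P_W(Y-\E Y)\|^2\le rw^2+\frac{r}{12\ell^2}\le2rw^2 .
\]
So with probability at least $1/2$, the point $P_WY$ lies in a fixed $r$-dimensional ball of radius $2w\sqrt r$, whose volume is at most $(2w\sqrt{2\pi e})^r$. By Fact~\ref{f:ball}, the density of $P_WY$ is at most $4^m2^{r/2}$. Hence $1/2\le4^m(12w)^r$, which gives $r\lesssim m/\log n$.

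Now let $v\perp W$ with $\|v\|\le w^2/\sqrt k$. Then $v=\Gamma\theta$ for some $\theta$ with $\|\theta\|\le1/\sqrt k$. Let $D_j=(x-x')/\ell$ for independent uniform $x,x'\in S_j$. We have $\Gamma_j\theta=\frac12\E[\langle D_j,\theta\rangle D_j]$ and $|\langle D_j,\theta\rangle|\le1$, so $\Gamma_j\theta\in\conv(S_j-S_j)/\ell$. Averaging over $j$ gives $v\in B$.
\end{proof}

\subsection{Uniformity testing}

Perturbing $u$ in a direction $d\in B$ changes both the mean and the covariance of the histogram. Reordering will hide the change in the mean. The next lemma hides the change in the covariance along $W$, and is the source of the exponent $3/4$.

\begin{lemma}\label{l:prior}
There are absolute constants $\eta,c_1\in(0,1)$ with the following property. Suppose $m\le k$, $0<\alpha\le1/10$, and $r\le c_1k^{3/4}/\alpha$. Then there is a random $d\in B$ such that $\|d\|_1\ge\eta k$ with probability at least $0.99$, and
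\[
\tv(P_Wa,\,P_Wa')\le0.01,
\]
where $a\sim\cN(0,I)$ and, given $d$, $a'\sim\cN(0,I+\alpha\diag(d))$.
\end{lemma}

\begin{proof}
Let $V$ be a $k\times r$ matrix whose columns are an orthonormal basis of $W$, and let $v_1,\dots,v_k\in\R^r$ be its rows. Define $E_x=\alpha\sum_ix_iv_iv_i^\top$. Given $d$, we have $V^\top a'\sim\cN(0,I+E_d)$. Since $\sum_iv_iv_i^\top=I$, the operator norm of $E_x$ is at most $\alpha\|x\|_\infty$.

\emph{Choosing the perturbation.} The set $H=\{i:\|v_i\|^2\le4r/k\}$ has at least $3k/4$ elements. On $\R^H$, the quadratic form $\|E_x\|_F^2$ has trace $\alpha^2\sum_{i\in H}\|v_i\|^4\le4\alpha^2r^2/k$. So at most $k/4$ of its eigenvalues exceed $\beta=16\alpha^2r^2/k^2$. This gives a subspace $K\subseteq\R^H$ of dimension at least $k/2$ on which
\begin{equation}\label{eq:beta}
\|E_x\|_F^2\le\beta\|x\|^2 .
\end{equation}
Put $\kappa=\beta\sqrt k\le16c_1^2$. Let $G_K$ be a standard Gaussian on $K$, and let $x$ be $G_K$ conditioned on lying in $B^+$.

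The function $y\mapsto\Pr[G_K+y\in B^+]$ on $K^\perp$ is even and, by Pr\'ekopa's theorem, log-concave. It is therefore largest at $0$. Its Gaussian average is the Gaussian measure of $B^+$, so Lemma~\ref{l:body}(ii) gives
\[
\Pr[G_K\in B^+]\ge4^{-m}(2\pi e)^{-k/2}\ge20^{-k}.
\]
For small $\eta$, the chi-squared lower tail bound gives $\Pr[\|G_K\|^2\le2\eta k]\le(4e\eta)^{k/4}$. Fix $\eta$ so that this is at most $0.01\cdot20^{-k}$. Since $\|x\|_\infty\le1$, with probability at least $0.99$ we have $\|x\|_1\ge\|x\|^2\ge2\eta k$.

\emph{Bounding the divergence.} Let $y$ be an independent copy of $x$. A Gaussian integral shows that the $\chi^2$-divergence of the mixture $\E_x\,\cN(0,I+E_x)$ from $\cN(0,I)$ satisfies
\[
1+\chi^2=\E e^{f(x,y)},\qquad f(x,y)=-\tfrac12\ln\det(I-E_xE_y)=\sum_{j\ge1}\frac{\tr((E_xE_y)^j)}{2j}.
\]
The derivative of $f$ in its first argument along a unit vector $\theta\in K$ is $\frac12\tr((I-E_xE_y)^{-1}E_\theta E_y)$. By~\eqref{eq:beta} and $\|y\|\le\sqrt k$, its absolute value is at most $\kappa/(2(1-\alpha^2))$. The same holds for the second argument, so $f$ is $\kappa$-Lipschitz on $(B^+\cap K)^2$. Fact~\ref{f:cond} gives $1+\chi^2\le\exp(\E f+\kappa^2/2)$.

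It remains to bound $\E f$. The terms with $j$ odd have mean zero, because $x$ is symmetric. For $j=2$, let $M_{abcd}=\E[(E_x)_{ab}(E_x)_{cd}]$. By Cauchy--Schwarz,
\[
\E\tr((E_xE_y)^2)=\sum_{a,b,c,d}M_{abcd}M_{bcda}\le\sum_{a,b,c,d}M_{abcd}^2=\E\big[(\tr E_xE_y)^2\big].
\]
By~\eqref{eq:beta}, $\tr E_xE_y=\langle x,Qy\rangle$ for an operator $0\preceq Q\preceq\beta I$ on $K$. By Fact~\ref{f:cond}, the right side is thus at most $\E\|Qy\|^2\le\beta^2k=\kappa^2$.

For $j\ge4$, H\"older's inequality for Schatten norms gives
\[
\E|\tr((E_xE_y)^j)|\le\alpha^{2(j-4)}\,\E\big[(\tr E_x^8)^{1/2}(\tr E_y^8)^{1/2}\big]\le\alpha^{2(j-4)}\,\E\tr E_x^8 .
\]
The function $\tr E_x^8$ is convex in $x$. Its mean can only grow if we replace $x$ by $G_K$ (Fact~\ref{f:cond}), and then by a standard Gaussian on $\R^H$ (Jensen's inequality). Since $\sum_{i\in H}(v_iv_i^\top)^2\preceq(4r/k)I$, Fact~\ref{f:nck} yields
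\[
\E\tr E_x^8\le105\,r\Big(\frac{4\alpha^2r}{k}\Big)^4\lesssim\frac{(\alpha r)^5}{k^4}\le k^{-1/4}.
\]
Altogether $1+\chi^2\le\exp(\kappa^2+o(1))$. For $c_1$ small enough, the mixture is within total variation distance $0.005$ of $\cN(0,I)$.

\emph{Moving into $B$.} Let $d$ be the point of least norm in $B$ with $\|d-x\|_\infty\le1/\ell$. Then $\|d\|_1\ge\|x\|_1-\eta k$, and
\[
\|E_d-E_x\|_F\le\alpha\sqrt r/\ell\le k^{3/8}/k^{2/5}=o(1).
\]
By~\eqref{eq:pinsker}, replacing $x$ with $d$ changes the mixture by $o(1)$ in total variation.
\end{proof}

We can now prove Theorem~\ref{thm:lower}. Set $\alpha=5\eps/\eta$, which is at most $1/10$ if $\eps_0\le\eta/50$. Suppose that a tester has $m<c\min(k^{3/4}\log n/\eps,k)$. For $c$ small enough, Lemma~\ref{l:body}(iii) shows that Lemma~\ref{l:prior} applies. Draw $d$ as there, and let
\[
p=u+\frac{\alpha}{2k}\,d .
\]
This is a distribution because $d\perp\one$ and $\|d\|_\infty\le1$. With probability at least $0.99$, we have $\tv(p,u)\ge\alpha\eta/4>\eps$. We will couple a sample from $u$ with a sample from $p$ so that they are usually confusable.

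Couple $a$ with $(d,a')$ so that $P_Wa=P_Wa'$ with probability at least $0.99$. Let $b$ and $b'$ be standard Gaussians in $\R^k$, each independent of $(d,a,a')$, with $\langle\one,b\rangle=\langle\one,b'\rangle$. We specify the rest of their coupling below. Define
\[
g=\frac{a+b}{\sqrt{2k}},\quad g'=\frac{a'+b'}{\sqrt{2k}},\quad
X=nu+\sqrt n\,(g-\langle\one,g\rangle u),\quad X'=np+\sqrt n\,(g'-\langle\one,g'\rangle p).
\]
Then $g\sim\cN(0,\diag(u))$, so $X\sim\cN(nu,n\Sigma_u)$. Likewise, given $d$, we have $g'\sim\cN(0,\diag(p))$ and $X'\sim\cN(np,n\Sigma_p)$.

Let $t=\langle\one,g\rangle\sim\cN(0,1)$. Consider the event that $P_Wa=P_Wa'$, $|t|\le\sqrt n$, and $\|a'-a\|\le3\sqrt k$. It has probability at least $0.99-o(1)$. On this event $\langle\one,g'\rangle=t$, because $\one\in W$. Hence
\begin{equation}\label{eq:diff}
X'-X=y+\sqrt{\lambda/2}\,(b'-b),\qquad\text{where}\quad y=\frac{\alpha(n-t\sqrt n)}{2k}\,d+\sqrt{\lambda/2}\,(a'-a).
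\end{equation}
The first term of $y$ lies in $\alpha\lambda B\subseteq\frac\Lambda2B$. The second is orthogonal to $W$ and has norm at most $3\sqrt n$. It also lies in $\frac\Lambda2B$, by Lemma~\ref{l:body}(iii), since
\[
\frac\Lambda2\cdot\frac{n^{-1/10}}{\sqrt k}\ge\frac{n^{9/10}}{8k^{3/2}}\ge\frac{n^{0.525}}8\ge3\sqrt n .
\]
Thus $y\in\Lambda B$. By Lemma~\ref{l:body}(i), $y=z+e$ with $z\in\cS-\cS$, $e\perp\one$, and $\|e\|\le k\ell\le2n^{0.35}=o(\sqrt\lambda)$.

The event above and the vector $e$ depend only on $(d,a,a',\langle\one,b\rangle)$. Given these variables, the components of $b$ and $b'$ in $\one^\perp$ must each be standard Gaussian, and we may couple them as we like. By~\eqref{eq:pinsker}, we can arrange $b'-b=-\sqrt{2/\lambda}\,e$ with probability $1-o(1)$. Outside the event, take $b'=b$. By~\eqref{eq:diff}, with probability at least $0.99-o(1)$ we get $X'=X+z$, and so $[X']=[X]+z$.

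Lemma~\ref{l:clt} turns this into a coupling of $h\sim\Mult(n,u)$ with a histogram $h'$ whose law given $d$ is $\Mult(n,p)$. All entries of $h$ are at least $\lambda/2$ with probability $1-o(1)$. By~\eqref{eq:conf}, $h$ and $h'$ are confusable with probability at least $0.98$. But the tester accepts all orderings of $h$ with probability at least $2/3$, and rejects all orderings of $h'$ with probability at least $0.99\cdot2/3$. These three events cannot occur together, yet their probabilities sum to more than $2$. This contradiction proves Theorem~\ref{thm:lower}.

\subsection{Closeness testing}

In closeness testing the unknown common distribution masks the fluctuations, and a single hidden direction suffices. We may assume $k$ is even, by leaving one element unused. Suppose that a tester has $m\le k/10$. Let $\rho>0$ be a small constant, and now put $T=\lfloor\rho\lambda\rfloor$.

For $x\in\{0,1\}^k$ of weight $k/2$, the block $x$ feeds the support of $x$ to the first stream and its complement to the second. Choosing the most popular state after each block gives sets $S_1,\dots,S_T$, each of size at least $2^{-m}\binom k{k/2}>2^{0.82k}$. By the Sauer--Shelah lemma, each $S_j$ shatters a set $I_j$ of at least $k/4$ coordinates.

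For uniform $\theta\in\{\pm1\}^k$, choose $x_j,x_j'\in S_j$ with $x'_j-x_j=\theta$ on $I_j$, as a function of the restriction of $\theta$ to $I_j$. Then $\E\langle\theta,x_j'-x_j\rangle=|I_j|$. So for some $\theta$, the vector $z=\sum_j(x_j'-x_j)$ has $\|z\|_1\ge Tk/4$. With $d=z/n$ we get
\[
d\perp\one,\qquad\|d\|_1\ge\rho/5,\qquad\|d\|_\infty\le\rho/k .
\]
As in~\eqref{eq:conf}, a pair of histograms $(h_1,h_2)$ with all entries at least $T$ is confusable with $(h_1+z,h_2-z)$.

Let $w=u+\sigma G$, where $G$ is a standard Gaussian on $\one^\perp$ and $\sigma=n^{-7/16}$. With probability $1-o(1)$ we have $\|w-u\|\le2\sigma\sqrt k=o(1/k)$. Otherwise reset $w=u$. The null instance is $p=q=w$. The alternative is $p=w+d$ and $q=w-d$, at distance $\|d\|_1\ge\rho/5$. We compare the null histograms with the alternative histograms shifted by $(-z,z)$.

By Lemma~\ref{l:clt}, it suffices to compare two pairs of the form
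\[
(nw+\sqrt n\,G_1,\ nw+\sqrt n\,G_2).
\]
Given $w$, the vectors $G_1,G_2$ are independent centered Gaussians. Their covariances are $\Sigma_w,\Sigma_w$ in the null case and $\Sigma_{w+d},\Sigma_{w-d}$ in the alternative. On $\one^\perp$, all eigenvalues of these matrices are $\Theta(1/k)$. Replacing $w$ by $u$ in the covariances changes them by $o(1/k)$ in Frobenius norm, so it costs $o(1)$ by~\eqref{eq:pinsker}. Undoing the reset of $w$ costs another $o(1)$. Now $G_1,G_2$ are independent of $G$, and the pair is determined by its difference and its sum,
\[
\sqrt n\,(G_1-G_2)\qquad\text{and}\qquad2nu+2n\sigma G+\sqrt n\,(G_1+G_2).
\]
Deleting the last term of the sum costs $O(\E\|G_1+G_2\|/(\sigma\sqrt n))=O(n^{-1/16})$. The sum is then independent of the difference, and has the same law in both cases. Finally, $G_1-G_2$ has covariance $2\Sigma_u$ in the null case and
\[
\Sigma_{u+d}+\Sigma_{u-d}=2\Sigma_u-2dd^\top
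\]
in the alternative. By~\eqref{eq:pinsker}, these two laws are at distance $O(k\|d\|^2)=O(\rho^2)$.

For $\rho$ small enough, the two instances can therefore be coupled to be confusable with probability at least $0.9$. If $\eps<\rho/5$, the tester is correct on all orderings of both with probability at least $1/3$. This contradiction proves Theorem~\ref{thm:close}.

\begin{remark}[Short seeds]
For a tester with an $s$-bit seed, Theorems~\ref{thm:lower} and~\ref{thm:close} hold with $2^sm$ in place of $m$. To see this, apply the couplings to the deterministic algorithm that runs all seeds in parallel. For $n=k^4$ and small constant $\eps$, an any-order tester with polylogarithmic memory thus needs $\Omega(\log k)$ random bits. This matches the $O(\log k)$ seed length in~\cite{CY24}.
\end{remark}

\section{Derandomizing via the First Samples}

We now prove Theorem~\ref{thm:short}. Start from the randomized tester of~\eqref{eq:cy}. Call a histogram \emph{clear} if one answer has probability at least $2/3$ over the seed, and call that answer its \emph{verdict}. By Markov's inequality, if $p$ is uniform or $\eps$-far, then with probability at least $0.97$ the histogram is clear and its verdict is correct.

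Let $\delta=n/(k\ln k)=o(1)$, and set
\[
M=\Big\lceil\frac{4\ln k}{\ln(1/\delta)}\Big\rceil,\qquad t=\lceil10e^{M+2}\ln k\rceil,\qquad D=\lceil18(t\ln k+5)\rceil .
\]
Then $M=o(\log k)$, so $t$ and $D$ are $k^{o(1)}$. Under $u$, some count exceeds $M$ with probability at most $k(en/(kM))^M\le k\delta^{M/2}\le1/k$.

Call a set $A$ of $t$ elements \emph{light} if all their counts lie in $[1,M]$. A Poisson variable of any mean avoids $[1,M]$ with probability at least $e^{-M-2}$. Indeed, if its mean is at most $M+2$ it is zero with at least that probability, and otherwise its median exceeds $M$. Passing from Poisson counts to exactly $n$ samples multiplies probabilities by at most $e\sqrt n$. So for every $p$ and every $A$,
\begin{equation}\label{eq:light}
\Pr[A\text{ is light}]\le e\sqrt n\,(1-e^{-M-2})^t\le k^{-8}.
\end{equation}

Build a table that assigns $D$ independent random seeds to each $t$-element set $A$. Say that $A$ \emph{misleads} a clear histogram if $A$ is light and the majority answer of its seeds differs from the verdict. Fix $p$, and let $Y_A$ be the probability, over the sample, that the histogram is clear and $A$ misleads it. As functions of the table, the $Y_A$ are independent, and they lie in $[0,k^{-8}]$ by~\eqref{eq:light}. Hoeffding's inequality gives $\sum_A\E Y_A\le k^te^{-D/18}\le0.01$. By the Chernoff bound,
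\[
\Pr\Big[\sum_AY_A>0.02\Big]\le\exp(-k^8/300).
\]
There are at most $(100nk+1)^k$ distributions whose entries are multiples of $1/(100nk)$, so one table has $\sum_AY_A\le0.02$ for all of them. Fix such a table. Every $p$ is within distance $1/(100n)$ of one of these distributions. Hence, for every $p$, the probability that some set misleads the histogram is at most $0.03$.

The algorithm lets $A$ be the first $t$ distinct elements it sees, and counts them exactly throughout the stream. As soon as $A$ is known, it starts $D$ copies of the randomized tester with the seeds of $A$. It feeds them the items seen so far, which it knows from the counts, and then the rest of the stream. At the end it rejects if $A$ is not light, and otherwise returns the majority answer. If fewer than $t$ distinct elements appear, it knows the histogram and returns the more likely answer of the randomized tester.

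Suppose the histogram is clear with the correct verdict, no set misleads it, and, if $p=u$, no count exceeds $M$. Then the algorithm is correct on every ordering. This happens with probability at least $0.94-1/k$. The memory is $O(t\log n+Dm_0)=k^{o(1)}m_0$, which proves Theorem~\ref{thm:short}. The table is part of the transition function, and this is why the tester is non-uniform.

\section{Discussion and future work}

For small constant $\eps$, the memory needed for deterministic any-order uniformity testing is $k^{o(1)}$ when $k\le n=o(k\log k)$, and $\Theta(k^{3/4}\log k)$ when $n=k^4$. We have not determined it in between. The exponent $4$ comes from our rounding and approximation steps, and we did not optimize it. Does the bound $k^{3/4}$ already hold at $n=k\,\mathrm{polylog}\,k$?

Two smaller gaps remain. Our lower bounds stop at $\Omega(k)$, while the histogram takes $\Theta(k\log n)$ bits in their range, and the potential method of~\cite{Wan24} might supply the missing factor. It would also be useful to replace the table in Theorem~\ref{thm:short} by an explicit construction.

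\appendix
\section{About the Gaussian approximation}\label{app}

We prove Lemma~\ref{l:clt}. Let $\mu_i=np_i=\Theta(\lambda)$. By the Chernoff bound, with probability $1-o(1)$ a histogram $h\sim\Mult(n,p)$ has $|h_i-\mu_i|\le\sqrt\lambda\log n$ for all $i$. For such $h$,
\[
h_i\ln\frac{h_i}{\mu_i}=(h_i-\mu_i)+\frac{(h_i-\mu_i)^2}{2\mu_i}+O\Big(\frac{\log^3n}{\sqrt\lambda}\Big),
\]
and the linear terms sum to zero. By Stirling's formula, the probability of $h$ is therefore $\varphi(h)\exp(O(k\log^3n/\sqrt\lambda))$, where
\[
\varphi(x)=\sqrt{2\pi n}\prod_{i=1}^k\frac{e^{-(x_i-\mu_i)^2/(2\mu_i)}}{\sqrt{2\pi\mu_i}} .
\]
With $x_k=n-\sum_{i<k}x_i$, the function $\varphi$ is exactly the density of the first $k-1$ coordinates of $X$.

The points that round to $h$ form a unit cube in these coordinates. On that cube the first $k-1$ coordinates differ from those of $h$ by at most $1/2$, and the last by at most $k/2$. So $\ln\varphi$ varies by $O(k\log n/\sqrt\lambda+k^2/\lambda)$. Since $k/\sqrt\lambda\le n^{-1/8}$, all these errors are $o(1)$. The two laws thus have ratio $1+o(1)$ on a set of probability $1-o(1)$, which proves the lemma.
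\end{document}
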